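# Complete Monotonicity of Dynamic Lagrange Multipliers for Non-concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Black–Scholes market, the dynamic Lagrange multiplier is the marginal value of wealth. For a non-concave utility it fails to be convex in wealth near maturity. We ask how many of its derivatives alternate in sign when maturity is far away. Suppose that the concave envelope has asymptotic relative risk aversion $R_0$ at the wealth floor and $R_\infty$ at infinity. If $R_0<3R_\infty$, then beyond a finite horizon the multiplier is completely monotone: the signs alternate at all orders and all wealth levels. If $R_0>3R_\infty$, this fails at every long horizon, and both behaviors occur when $R_0=3R_\infty$. Convexity of the multiplier and complete monotonicity of its inverse always appear at finite critical horizons. We compute the convexity threshold in a discontinuous example.

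## 1. Introduction

Consider the portfolio problem of Merton (1971),
$$
u(t,x)=\sup_{\boldsymbol\pi}\ \mathbb E[U(X_T)\mid X_t=x], \tag{1.1}
$$
where $X$ is the wealth generated by the portfolio $\boldsymbol\pi$ in a Black–Scholes market. For concave $U$ it is solved by martingale duality; see Karatzas, Lehoczky and Shreve (1987). Option compensation and loss aversion lead to non-concave utilities, which are treated through the concave envelope; see Carpenter (2000) and Reichlin (2013).

In this setting, Liu, Schied and Shen (2026) identify the dynamic Lagrange multiplier $\lambda(t,x)$ of the budget constraint with $\partial_xu(t,x)$. In their numerical example they observe that $\lambda(t,\cdot)$ is convex far from maturity and not convex close to it. Convexity of marginal utility is prudence (Kimball, 1990). It is the case $j=2$ of the hierarchy
$$
(-1)^j\,\partial_x^j\lambda(t,x)\ge0,\qquad j=0,1,2,\dots \tag{1.2}
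$$
The whole hierarchy is complete monotonicity, known in economics as mixed risk aversion (Caballé and Pomansky, 1996). Their observation thus suggests a question: how much of (1.2) does a long horizon create, when $U$ is not even concave?

Earlier results on the shape of $u$ mainly concern inheritance. Borell (2007), Bian, Miao and Zheng (2011), and Källblad and Zariphopoulou (2017) show that monotonicity or curvature properties of risk tolerance pass from $U$ to $u$. Mostovyi, Sîrbu and Zariphopoulou (2024) show, in much more general markets, that complete monotonicity of the *inverse* marginal utility is inherited; see also Mostovyi and Zariphopoulou (2026). These results assume the property at maturity. Work on completely monotone marginal utilities is also announced in Zariphopoulou (2012). We have not been able to consult it, and we claim no priority for the bare fact that (1.2) need not be inherited.

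Turnpike theorems show instead that a long-horizon investor is approximately a power investor; see Cox and Huang (1992), Bian and Zheng (2015), Guasoni, Muhle-Karbe and Xing (2017), and Yamamichi (2025). They concern fixed wealth, or wealth bounded away from zero. They do not yield (1.2), which requires a single horizon for all $j$ and all $x$.

We establish two main results.

1. The multiplier becomes convex, and its inverse becomes completely monotone, at finite critical horizons. In the Black–Scholes model, the property studied by Mostovyi, Sîrbu and Zariphopoulou is therefore created as well as preserved.
2. The multiplier itself satisfies all of (1.2) beyond a finite horizon if $R_0<3R_\infty$, and violates it at every long horizon if $R_0>3R_\infty$.

Neither result needs smoothness of $U$, and the positive statements hold without regular variation. The constant $3$ comes from a static theorem on mixtures of power utilities, which also appears to be new.

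Section 2 sets up the model, and Section 3 reduces it to the heat equation. Section 4 states the results, which are proved in Section 5. Section 6 gives examples. The appendix contains auxiliary proofs.

## 2. Model Setting and Problem Formulation

The market is a complete Black–Scholes market driven by a Brownian motion $\mathbf W$, with constant interest rate $r$ and constant market price of risk $\boldsymbol\theta\ne0$. Put
$$
\xi_t=\exp\{-(r+\tfrac12\|\boldsymbol\theta\|^2)t-\boldsymbol\theta^\top\mathbf W_t\},\qquad Z_{t,T}=\xi_T/\xi_t .
$$
The functions below depend on $(t,T)$ only through the *horizon* $\tau=T-t$. We write $s=\|\boldsymbol\theta\|^2\tau$.

**Assumption 1.** The utility $U:[L,\infty)\to[-\infty,\infty)$ is nondecreasing, upper semicontinuous, finite on $(L,\infty)$, and bounded above by an affine function. The right derivative of its concave envelope, $m(x):=(U^{**})'(L+x)$, is positive for all $x>0$.

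For $0<\underline R\le\overline R<\infty$, we say that $m$ has the *band* $[\underline R,\overline R]$ on an interval if, for some $C\ge1$ and all $x\le x'$ in that interval,
$$
C^{-1}(x'/x)^{\underline R}\le \frac{m(x)}{m(x')}\le C\,(x'/x)^{\overline R}. \tag{2.1}
$$
This bounds relative risk aversion on average. It allows kinks and affine pieces of $U^{**}$.

**Assumption 2.** The function $m$ has a band $[\underline R_\infty,\overline R_\infty]$ on $[1,\infty)$, and one of the following holds:

- **(F)** the slope at the floor is finite, $m(0+)<\infty$;
- **(B)** $m$ has a band $[\underline R_0,\overline R_0]$ on $(0,1]$.

In case (F) we set $[\underline R_0,\overline R_0]:=[\underline R_\infty,\overline R_\infty]$. In both cases, define
$$
\kappa:=\max\left\{\frac{\overline R_0}{\underline R_0},\ \frac{\overline R_0}{\underline R_\infty},\ \frac{\overline R_\infty}{\underline R_\infty}\right\}. \tag{2.2}
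$$
The fourth ratio, $\overline R_\infty/\underline R_0$, plays no role.

We say that $U$ has *indices* $(R_0,R_\infty)$ if two conditions hold. First, $m$ is regularly varying at infinity with index $-R_\infty<0$. Second, either $m$ is regularly varying at $0$ with index $-R_0<0$, or (F) holds, in which case $R_0:=0$.

By Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), regular variation with index $-R<0$ gives the band $[R-\varepsilon,R+\varepsilon]$ for every small $\varepsilon>0$. So a utility with indices satisfies Assumption 2, with $\kappa$ arbitrarily close to $\max\{1,R_0/R_\infty\}$.

By completeness of the market, we take (1.1) in its static form:
$$
u(t,x)=\sup\{\mathbb E[U(X)]:\ X\ge L,\ \mathbb E[Z_{t,T}X]\le x\},\qquad x>L_t:=Le^{-r\tau}.
$$

## 3. Preliminary Analysis and Methodological Foundations

Following Liu, Schied and Shen (2026), let
$$
I(y)=\inf\{x>L:(U^{**})'(x)\le y\},\qquad g(t,y)=\mathbb E[Z_{t,T}I(yZ_{t,T})].
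$$
The *dynamic Lagrange multiplier* $\lambda(t,\cdot)$ is the inverse of $g(t,\cdot)$. We write $A(t,x)=-\partial_x\lambda(t,x)/\lambda(t,x)$ for absolute risk aversion.

We use the logarithmic coordinates of Källblad and Zariphopoulou (2017). With $\gamma_s(z)=(2\pi s)^{-1/2}e^{-z^2/(2s)}$, set
$$
H(z)=I(e^{-z})-L,\qquad h_s(z)=\int_{\mathbb R}H(w)\gamma_s(z-w)\,dw .
$$
The function $H$ is nonnegative and nondecreasing. Put
$$
b_-=1/\overline R_0,\qquad a_-=1/\underline R_0,\qquad b_+=1/\overline R_\infty,\qquad a_+=1/\underline R_\infty .
$$
Multiplying $U$ by a positive constant only translates $H$. In case (F) we therefore normalize $m(0+)=e$. Assumptions 1–2 are in force in the next two lemmas, which are proved in the appendix.

**Lemma 3.1.** *There are $f:\mathbb R\to\mathbb R$ and $C\ge1$ such that*
$$
b_\pm(w'-w)-C\le f(w')-f(w)\le a_\pm(w'-w)+C\qquad\text{for } w\le w' \text{ in } \pm[0,\infty), \tag{3.1}
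$$
*and the following holds. In case* (B), *$H=e^f$. In case* (F), *$H=e^f$ on $[0,\infty)$, $0<H\le Ce^f$ on $(-1,0)$, and $H=0$ on $(-\infty,-1]$.*

**Lemma 3.2.** *For $s>0$, the function $h_s$ is entire and restricts to an increasing diffeomorphism $\mathbb R\to(0,\infty)$, whose inverse we denote by $\zeta_s$. For real $\alpha,\beta$,*
$$
|h_s(\alpha+i\beta)|\le e^{\beta^2/(2s)}h_s(\alpha),\qquad h_s(\alpha)\le C_s(e^{b_-\alpha}+e^{a_+\alpha}). \tag{3.2}
$$
*Moreover, $\partial_xu=\lambda$, and*
$$
\begin{aligned}
g(t,y)&=L_t+e^{-r\tau}h_s(r\tau-s/2-\log y),\\
\lambda(t,x)&=\exp\{r\tau-s/2-\zeta_s(e^{r\tau}x-L)\},\qquad A(t,x)=e^{r\tau}\zeta_s'(e^{r\tau}x-L).
\end{aligned}\tag{3.3}
$$

## 4. Main Results

A smooth function $F$ on a half-line is *completely monotone* (CM) if $(-1)^jF^{(j)}\ge0$ for all $j\ge0$. Our first result needs no restriction on $\kappa$.

**Theorem 4.1.** *Suppose that Assumptions 1–2 hold. There are $0\le\tau_{\rm cx}\le\tau_{\rm cm}<\infty$ such that, for $\tau>0$:*

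*(i) $\lambda(t,\cdot)$ is convex on $(L_t,\infty)$ if and only if $\tau\ge\tau_{\rm cx}$;*

*(ii) $g(t,\cdot)-L_t$ is CM on $(0,\infty)$ if and only if $\tau\ge\tau_{\rm cm}$.*

*If $U$ is not concave, then $\tau_{\rm cx}>0$.*

Convexity passes from a decreasing function to its inverse, but complete monotonicity does not. For the multiplier itself there is a sharp transition.

**Theorem 4.2.** *Suppose that Assumptions 1–2 hold.*

*(i) Let $\kappa<3$; this can be arranged whenever $U$ has indices with $R_0<3R_\infty$. Then there is $\tau_*<\infty$ such that, for every $\tau\ge\tau_*$, the function $A(t,\cdot)$ is CM and*
$$
(-1)^j\partial_x^j\lambda(t,x)>0\qquad\text{for all } j\ge0 \text{ and all } x>L_t .
$$

*(ii) Let $U$ have indices with $R_0>3R_\infty$. Then there is an order $j$, depending only on the indices, such that for every sufficiently large $\tau$ we have $(-1)^j\partial_x^j\lambda(t,x)<0$ at some $x>L_t$.*

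*(iii) There are two utilities with indices $(1,1/3)$ such that $\lambda(t,\cdot)$ is CM at every horizon for the first, and is not CM at any sufficiently long horizon for the second.*

Theorem 4.2 is our main result. By Bernstein's theorem, part (i) says that the value function becomes exactly a mixture of exponential utilities. It applies to every utility whose envelope has a finite slope at the floor and a power or logarithmic tail, whatever jumps and convex pieces lie in between.

The next theorem explains the constant $3$. It concerns the class of inverse marginal utilities studied by Källblad and Zariphopoulou (2017).

**Theorem 4.3.** *Let $I(y)=L+\int_{[b,a]}y^{-p}\mu(dp)$, where $0<b\le a<\infty$ and $\mu$ is a finite nonzero measure. Put $\lambda(T,\cdot)=U'$.*

*(i) If $a\le3b$, then for every $\tau\ge0$ both $A(t,x)-\dfrac1{a(x-L_t)}$ and $\lambda(t,x)$ are CM in $x$.*

*(ii) If $a>3b$ and $\mu$ has support $\{b,a\}$, then $\lambda(t,\cdot)$ is not CM for any $\tau\ge0$.*

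At $\tau=0$ this is an aggregation theorem. The representative agent of power investors is mixed risk averse whenever their relative risk aversions lie within a factor of three. For two investors the condition is also necessary. For comparison, Hara, Huang and Kuzmics (2007) show that such a representative agent has decreasing relative risk aversion, and Suen (2018) shows that standard risk aversion need not aggregate.

## 5. Main Proofs

### 5.1. Technical Discussion

We use three classical facts; see Schilling, Song and Vondraček (2012, Chapters 1 and 7).

- A function on $(0,\infty)$ is CM exactly when it is the Laplace transform of a positive measure. It then extends holomorphically to the right half-plane.
- Finite pointwise limits of CM functions are CM.
- Let $F$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, bounded and nonnegative on $(0,\infty)$, with $\operatorname{Im}F\le0$ on the upper half-plane. Then, for some positive measure $\nu$,
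$$
F(w)=F(+\infty)+\int_{(0,\infty)}\frac{\nu(dv)}{w+v}. \tag{5.1}
$$

Write $\Sigma_\omega=\{x\ne0:|\arg x|<\omega\}$. Given $\pi/2<\omega_1<\omega_2\le\pi$, let $\mathcal C$ be the following contour. It comes in along the ray $\arg w=-\omega_1$, follows the unit circle through $1$, and leaves along the ray $\arg w=\omega_1$. Hankel's formula reads
$$
\frac1{2\pi i}\int_{\mathcal C}e^ww^{-p}\,dw=\frac1{\Gamma(p)},\qquad p\in\mathbb C .
$$
The following standard inversion formula is proved in the appendix.

**Lemma 5.1.** *Let $F$ be holomorphic on $\Sigma_{\omega_2}$ and real on $(0,\infty)$, with $|F(x)|\le C(|x|^{-\alpha}+|x|^{-\beta})$ for some $\alpha,\beta>0$. Then, for $x>0$,*
$$
F(x)=\int_0^\infty e^{-x\rho}k_F(\rho)\,d\rho,\qquad k_F(\rho):=\frac1{2\pi i\rho}\int_{\mathcal C}e^wF(w/\rho)\,dw,
$$
*and $k_F$ is real and continuous.*

Thus infinitely many sign conditions reduce to the positivity of one function. We will prove this positivity by comparison with mixtures of exponentials, for which the next lemma is the key.

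**Lemma 5.2.** *Let $\kappa\in(2,3]$, $\omega=\pi/(\kappa-1)$ and $S=\{|\operatorname{Im}z|<\omega\}$. Let $\mu$ be a finite nonzero measure on $[1,\kappa]$, let $M(z)=\int e^{pz}\mu(dp)$, and let $\zeta$ be the inverse of $M|_{\mathbb R}$.*

*(a) The function $G=\log M$ is holomorphic and injective on $S$, and $G(S)\supset S$.*

*(b) The function $\zeta'(x)-1/(\kappa x)$ is CM.*

*Proof.* Both claims are clear for a point mass, so assume that $\mu$ is not one.

(a) Let $z=\alpha+i\beta$ with $0\le\beta<\omega$. The numbers $e^{pz}$ have arguments in $[\beta,\kappa\beta]$, an interval of length less than $\pi$. Hence $M$ has no zeros in $S$, and the branch of $G$ that is real on $\mathbb R$ satisfies
$$
\beta\le\operatorname{Im}G(z)\le\kappa\beta,\qquad \cos\big(\tfrac{(\kappa-1)\beta}{2}\big)M(\alpha)\le|M(z)|\le M(\alpha). \tag{5.2}
$$
For $0<\beta<\omega$, symmetrizing $\operatorname{Im}(M'\overline M)$ gives
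$$
|M(z)|^2\operatorname{Im}G'(z)=\frac12\iint(p-p')\sin((p-p')\beta)\,e^{(p+p')\alpha}\mu(dp)\mu(dp')>0. \tag{5.3}
$$
The upper half of $S$ is convex, so a difference quotient of $G$ there is an average of values of $G'$. By (5.3) it is nonzero. This is the Noshiro–Warschawski argument, and it shows that $G$ is injective on the upper half. By (5.2), this half is mapped into the upper half-plane. The lower half is symmetric, and $G$ is an increasing bijection of $\mathbb R$. So $G$ is injective on $S$.

The set $G(S)\cap S$ is open and nonempty. Suppose that $G(z_n)\to\ell\in S$. The first part of (5.2) keeps $|\operatorname{Im}z_n|$ away from $\omega$, and the second then bounds $\operatorname{Re}z_n$. So $(z_n)$ has a limit point in $S$, and $\ell\in G(S)$. Since $S$ is connected, $G(S)\supset S$.

(b) Let $\phi=G^{-1}:S\to S$. The function
$$
R(x):=x\zeta'(x)=\phi'(\log x)=1/G'(\phi(\log x)) \tag{5.4}
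$$
extends holomorphically to $\Sigma_\omega$. It lies in $[1/\kappa,1]$ for $x>0$. By (5.3), $\operatorname{Im}R(x)<0$ when $\operatorname{Im}x>0$. Since $\kappa\le3$, we have $\omega\ge\pi/2$, so (5.1) applies to $w\mapsto R(\sqrt w)$. Therefore
$$
\zeta'(x)=\frac{R(+\infty)}{x}+\int\frac{\nu(dv)}{x(x^2+v)} .
$$
Here $R(+\infty)\ge1/\kappa$, and $1/(x(x^2+v))$ is the Laplace transform of the nonnegative function $\rho\mapsto(1-\cos(\rho\sqrt v))/v$. ∎

We next identify all local limits of $h_s$. The relative risk tolerance $\partial_z\log h_s$ solves Burgers' equation, and the argument below adapts the Laplace method of Hopf (1950).

**Lemma 5.3.** *Suppose that Assumptions 1–2 hold. Let $s_n\to\infty$ and $z_n\in\mathbb R$, with $q_n:=-z_n/s_n\to q\in[-\infty,\infty]$. All limits below are locally uniform in $\eta\in\mathbb C$.*

*(a) Suppose that* (B) *holds or $q<\infty$. Then along a subsequence*
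$$
h_{s_n}(z_n+\eta)/h_{s_n}(z_n)\to\int e^{p\eta}P(dp),
$$
*where $P$ is a probability measure on $[c,\kappa c]$ for some $c\ge b_*:=\min\{b_-,b_+\}$.*

*(b) Suppose that* (F) *holds and $q=\infty$. Then $h_{s_n}(z_n+\eta/q_n)/h_{s_n}(z_n)\to e^\eta$.*

*(c) Suppose that $U$ has indices with $R_0>R_\infty$, and put $b=1/R_0$, $a=1/R_\infty$. Then $P$ in (a) is carried by $\{b,a\}$. It equals $\delta_a$ if $q<b$, and $\delta_b$ if $q>a$.*

*Proof.* Let $P_n$ be the probability measure with density proportional to
$$
d_n(p):=e^{-f(z_n)}H(z_n+s_np)\,e^{-s_np^2/2}.
$$
The substitution $w=z_n+s_np$ gives
$$
\frac{h_{s_n}(z_n+\eta)}{h_{s_n}(z_n)}=e^{-\eta^2/(2s_n)}\int e^{p\eta}P_n(dp). \tag{5.5}
$$

(a) Put $\Psi_n(p)=(f(z_n+s_np)-f(z_n))/s_n$ and $a^*=\max\{a_-,a_+\}$. Then $\Psi_n(0)=0$, and (3.1) gives
$$
|\Psi_n(p)-\Psi_n(p')|\le a^*|p-p'|+2C/s_n .
$$
By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a Lipschitz function $\Psi$. The difference quotients of $\Psi$ lie in $[b_-,a_-]$ to the left of $q$, and in $[b_+,a_+]$ to the right of $q$.

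Let $J=\mathbb R$ in case (B), and $J=\{p\in\mathbb R:p\ge q\}$ in case (F). Let $\Theta$ be the maximum of $\Psi(p)-p^2/2$ on $J$, and let $K$ be the compact set of maximizers.

By Lemma 3.1, $d_n(p)\le C\exp\{s_n(\Psi_n(p)-p^2/2)\}$. In case (B), $d_n$ equals this exponential. In case (F), it equals the exponential for $p\ge q_n$ and vanishes for $p\le q_n-1/s_n$. Hence, for every open $O\supset K$ and every $N>0$, there is $\delta>0$ such that for large $n$,
$$
\int_{\mathbb R\setminus O}e^{N|p|}d_n(p)\,dp\le e^{s_n(\Theta-2\delta)},\qquad \int_{\mathbb R}d_n(p)\,dp\ge e^{s_n(\Theta-\delta)} .
$$
In the first bound, large $|p|$ is controlled by $\Psi_n(p)\le a^*|p|+1$. For the second, integrate over a short closed interval just to the right of a point of $K$. Thus a further subsequence of $P_n$ converges weakly to a probability measure $P$ on $K$, with bounded exponential moments of every order. By (5.5), this gives the stated convergence.

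It remains to locate $K$. Moving a maximizer $p$ slightly to the right shows that
$$
p\ge b_-\ \text{ if } p<q,\qquad p\ge b_+\ \text{ if } p\ge q .
$$
A maximizer $p'$ in the interior of $J$ can also be moved to the left, which shows that
$$
p'\le a_-\ \text{ if } p'\le q,\qquad p'\le a_+\ \text{ if } p'>q .
$$
If $p<p'$ are in $K$, then $p'$ is interior to $J$, and $p\ge q\ge p'$ is impossible. So
$$
p'/p\le\max\{a_-/b_-,\ a_+/b_-,\ a_+/b_+\}=\kappa .
$$
Take $c=\min K$.

(b) Under $P_n$, the variable $W=z_n+s_np$ has density proportional to $H(w)e^{-q_nw-w^2/(2s_n)}$ on $(-1,\infty)$. For large $n$, its ratio to $H(w)e^{-(a_++1)w}$ is decreasing. So $W$ is stochastically dominated by the fixed law with density proportional to $H(w)e^{-(a_++1)w}$. By (3.1), the expectations of $e^{|W|/2}$ stay bounded. Since $p/q_n=1+W/|z_n|$ and $|z_n|\to\infty$, the claim follows from (5.5).

(c) Here $f=\log H$, and (3.1) holds for arbitrarily narrow bands. So $\Psi$ has slope $b$ to the left of $q$ and slope $a$ to the right. A maximizer below $q$ must equal $b$, and one above $q$ must equal $a$. A maximizer at $q$ would require $a\le q\le b$, which is impossible. ∎

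### 5.2. Proof of Theorem 4.1

By (3.3), it suffices to study $F_s(y):=h_s(-\log y)$.

*Step 1: $F_s$ is CM for large $s$.* By (3.2), Lemma 5.1 applies to $F_s$ with $\omega_2=\pi$. It is therefore enough to show that, for large $s$ and all real $z$,
$$
D(s,z):=e^zk_{F_s}(e^z)=\frac1{2\pi i}\int_{\mathcal C}e^wh_s(z-\log w)\,dw>0 .
$$
Suppose instead that $D(s_n,z_n)\le0$ with $s_n\to\infty$. We may assume that $q_n\to q$.

First consider the situation of Lemma 5.3(a). Since $|w|\ge1$ on $\mathcal C$, (3.2) bounds $|h_{s_n}(z_n-\log w)|/h_{s_n}(z_n)$ by $e^{\pi^2/(2s_n)}$. Dominated convergence and Hankel's formula give, along a subsequence,
$$
\frac{D(s_n,z_n)}{h_{s_n}(z_n)}\to\int\frac{P(dp)}{\Gamma(p)}>0 ,
$$
a contradiction.

Now suppose that (F) holds and $q=\infty$. By Fubini's theorem,
$$
D(s,z)=\int_{-1}^\infty H(w')E_s(z-w')\,dw',\qquad E_s(v):=\frac1{2\pi i}\int_{\mathcal C}e^w\gamma_s(v-\log w)\,dw .
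$$
Fourier inversion for $\gamma_s$ and Hankel's formula give, for any real $p$,
$$
E_s(v)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{s(p+i\beta)^2/2+(p+i\beta)v}}{\Gamma(p+i\beta)}\,d\beta .
$$
We claim that $E_s(v)>0$ when $s\ge3$ and $v\le-s-1$. Let $\psi=\Gamma'/\Gamma$. Since $\psi(1)>-1$ and $\psi(p)-sp\to-\infty$, we can choose $p\ge1$ with $v=\psi(p)-sp$. The Weierstrass product then yields
$$
E_s(v)=\frac{e^{sp^2/2+pv}}{2\pi\Gamma(p)}\int_{\mathbb R}e^{-s\beta^2/2}\Pi(\beta)\,d\beta,\qquad \Pi(\beta)=\prod_{l\ge0}\Big(1+\frac{i\beta}{p+l}\Big)e^{-i\beta/(p+l)} .
$$
For real $\alpha$ we have $|\log(1+i\alpha)-i\alpha|\le\alpha^2/2$, and $\sum_l(p+l)^{-2}<2$. Hence $|\Pi(\beta)-1|\le e^{\beta^2}-1$. The last integral is real, and it is at least
$$
\sqrt{2\pi}\,\big(2s^{-1/2}-(s-2)^{-1/2}\big)>0 .
$$
This proves the claim. For large $n$ we have $z_n\le-s_n-2$, so $D(s_n,z_n)>0$, again a contradiction.

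*Step 2: the thresholds.* Since $F_{s+s'}(y)=\int F_s(ye^w)\gamma_{s'}(w)\,dw$, convexity and complete monotonicity persist as $s$ increases. Both also survive pointwise limits, and $F_s(y)$ is continuous in $s>0$. So each holds on a relatively closed half-line of $(0,\infty)$, which is nonempty by Step 1. A strictly decreasing continuous function is convex exactly when its inverse is. This proves (i) and (ii).

Finally, suppose that $\tau_{\rm cx}=0$. Then
$$
\lim_{s\downarrow0}F_s(y)=\tfrac12\big(I(y-)+I(y+)\big)-L
$$
is convex, hence continuous. So $I$ has no jumps, and $U^{**}$ is strictly concave. Each $x>L$ is then the only maximizer of $x'\mapsto U^{**}(x')-x'y$ for $y=m(x-L)$. As shown in the proof of Lemma 3.2, this forces $U(x)=U^{**}(x)$. Also $U(L)=U(L+)$ by Assumption 1. Hence $U$ is concave. ∎

### 5.3. Proofs of Theorems 4.2–4.3

Two observations will be used repeatedly.

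First, suppose that $A(t,\cdot)$ is CM. Since $A>0$ and $\partial_x\lambda=-A\lambda$, Leibniz's rule and induction give $(-1)^j\partial_x^j\lambda>0$ for all $j$.

Second, let $h$ be an entire function that maps $\mathbb R$ increasingly onto $(0,\infty)$. Let $\Omega_h$ be the component of $\{\operatorname{Re}h>0\}$ containing $\mathbb R$. If $\Lambda=\exp(-h^{-1})$ is CM, then it extends to the right half-plane, and the identity theorem gives
$$
\Lambda(h(z))=e^{-z},\qquad z\in\Omega_h. \tag{5.6}
$$

*Proof of Theorem 4.3.* Here $h_s(z)=\int e^{pz+sp^2/2}\mu(dp)$, and (3.3) holds also at $s=0$.

(i) The change of variable $p\mapsto3p/a$ moves the support into $[1,3]$. Lemma 5.2(b) with $\kappa=3$ then shows that $\zeta_s'(x)-1/(ax)$ is CM. Now apply (3.3) and the first observation.

(ii) We have $h:=h_s=c_1e^{bz}+c_2e^{az}$ with $c_1,c_2>0$. Put $\beta_0=\pi/(a-b)$. The condition $a>3b$ says that $b\beta_0<\pi/2$. Moreover,
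$$
h(\alpha+i\beta_0)=e^{ib\beta_0}\,(c_1e^{b\alpha}-c_2e^{a\alpha}).
$$
The last factor has a maximum point $\alpha_0$ and is positive on $(-\infty,\alpha_0]$. So $\operatorname{Re}h>0$ on the horizontal ray ending at $z_0=\alpha_0+i\beta_0$, and $h'(z_0)=0$.

For very negative $\alpha$, the term $c_1e^{bz}$ dominates, so $\operatorname{Re}h>0$ on the segment from $\alpha$ to $\alpha+i\beta_0$. Thus $z_0\in\Omega_h$. If $\lambda(t,\cdot)$ were CM, differentiating (5.6) at $z_0$ would give $0=-e^{-z_0}$. ∎

*Proof of Theorem 4.2.* (i) Lemma 5.3 remains true if $\kappa$ is increased, so assume that $2<\kappa<3$. Fix
$$
\pi/2<\omega_1<\omega_2<\omega=\pi/(\kappa-1).
$$
This is where the strict inequality $\kappa<3$ is used. Put
$$
\phi_s(\ell)=\zeta_s(e^\ell),\qquad R_s(x)=x\zeta_s'(x)=\phi_s'(\log x),
$$
and let $Q_N=\{|\operatorname{Re}\ell|<N,\ |\operatorname{Im}\ell|<\omega_2\}$.

*Step 1: local limits of the inverse.* Let $s_n\to\infty$ and $\ell_n\in\mathbb R$ be arbitrary, and put $z_n=\phi_{s_n}(\ell_n)$. By Lemma 5.3(a) or (b), along a subsequence there are numbers $c_n\ge b_*$ and a probability measure $\mu$ on $[1,\kappa]$ with
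$$
M_n(\eta):=e^{-\ell_n}h_{s_n}(z_n+\eta/c_n)\to M(\eta)=\int e^{p\eta}\mu(dp).
$$
Let $S,G,\phi,\zeta,R$ be as in Lemma 5.2 and its proof. We claim that, for each $N$ and all large $n$, the function $\phi_{s_n}'(\ell_n+\cdot)$ extends holomorphically to $Q_N$, and
$$
c_n\phi_{s_n}'(\ell_n+\ell)\to\phi'(\ell)\quad\text{uniformly on }Q_N. \tag{5.7}
$$

Choose open rectangles $Q',Q''$, symmetric about the real axis, with $\overline{Q_N}\subset Q'$, $\overline{Q'}\subset Q''$ and $\overline{Q''}\subset S$. Then $\Omega=\phi(Q'')$ is a symmetric Jordan domain with compact closure in $S$. Since $M$ has no zeros in $S$, for large $n$ the function $G_n=\log M_n$ is holomorphic near $\overline\Omega$ and real on the real axis. It converges uniformly to $G$ on $\overline\Omega$.

For $\ell\in Q'$ we have $|G-\ell|\ge\operatorname{dist}(Q',\partial Q'')>0$ on $\partial\Omega$. By Rouché's theorem, for large $n$ and all $\ell\in Q'$, the function $G_n-\ell$ has exactly one zero $\chi_n(\ell)$ in $\Omega$. This zero is simple, so it is holomorphic in $\ell$. For real $\ell$ it is real by symmetry, and therefore
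$$
\chi_n(\ell)=c_n\big(\phi_{s_n}(\ell_n+\ell)-z_n\big).
$$
Finally, $G(\chi_n(\ell))-\ell\to0$ uniformly, so $\chi_n\to\phi$ uniformly on $Q'$. Cauchy's estimates give (5.7).

*Step 2: continuation to a whole sector.* There are $s_0$ and $C_1\ge1$ with the following property. For $s\ge s_0$ and $\ell_0\in\mathbb R$, the function $\phi_s'$ extends holomorphically to $\ell_0+Q_2$, and
$$
\phi_s'(\ell_0)\le C_1,\qquad |\phi_s'|\le C_1\phi_s'(\ell_0)\quad\text{on }\ell_0+Q_2. \tag{5.8}
$$
Otherwise, for each $n$ there would be a counterexample $(s_n,\ell_n)$ to the choice $s_0=C_1=n$. This contradicts (5.7), because $c_n\ge b_*$, $\phi'(0)\in[1/\kappa,1]$, and $\phi'$ is bounded on $Q_2$.

Two overlapping rectangles $\ell_0+Q_2$ meet in a connected set containing a real interval, so the extensions agree. Hence $R_s$ is holomorphic and bounded on $\Sigma_{\omega_2}$. Iterating (5.8) in unit steps gives
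$$
|R_s(x_0w)|\le C_1^{\,1+\log|w|}R_s(x_0),\qquad x_0>0,\quad w\in\mathcal C. \tag{5.9}
$$

*Step 3: positivity.* By Lemma 5.1, for $s\ge s_0$ the function $\zeta_s'(x)=R_s(x)/x$ is the Laplace transform of
$$
k_s(\rho)=\frac1{2\pi i}\int_{\mathcal C}e^wR_s(w/\rho)\,\frac{dw}w .
$$
Suppose that $k_{s_n}(\rho_n)\le0$ with $s_n\to\infty$. Apply Step 1 with $\ell_n=-\log\rho_n$. Then $c_nR_{s_n}(w/\rho_n)\to R(w)$ for each $w\in\Sigma_{\omega_2}$. By (5.9), these functions are bounded on $\mathcal C$ by a fixed polynomial in $|w|$. Therefore
$$
c_nk_{s_n}(\rho_n)\to\frac1{2\pi i}\int_{\mathcal C}e^wR(w)\,\frac{dw}w . \tag{5.10}
$$
Passing to the limit in (5.8) gives $|R(w)|\le C_1R(|w|)\le C_1$ on $\Sigma_{\omega_2}$. So Lemma 5.1 applies to $\zeta'$, and the limit in (5.10) is $k_{\zeta'}(1)$.

By Lemma 5.2(b), uniqueness of Laplace transforms, and continuity, we have $k_{\zeta'}\ge1/\kappa$ everywhere. This is a contradiction. Hence $k_s>0$ on $(0,\infty)$ for all large $s$, and $\zeta_s'$ is CM. Part (i) follows from (3.3) and the first observation.

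(ii) Put $b=1/R_0$ and $a=1/R_\infty$, so that $a>3b$. Let $h(z)=\frac12(e^{bz}+e^{az})$ and $\Lambda=\exp(-h^{-1})$. By Theorem 4.3(ii), there are $j$ and $x_0>0$ with $(-1)^j\Lambda^{(j)}(x_0)<0$.

By Lemma 5.3(c), as $s\to\infty$ the ratio $h_s'(z)/h_s(z)$ tends to $a$ at $z=0$ and to $b$ at $z=-(a+1)s$. So for large $s$ it equals $(a+b)/2$ at some point $z_s$. The only probability measure on $\{b,a\}$ with this mean has equal weights. Applying Lemma 5.3 along arbitrary sequences, we get
$$
h_s(z_s+\cdot)/h_s(z_s)\to h\qquad\text{locally uniformly in }\mathbb C .
$$
Since $h'>0$ on $\mathbb R$, the inverse functions $x\mapsto\zeta_s(h_s(z_s)x)-z_s$ converge to $h^{-1}$ near $x_0$, together with all their derivatives. Hence $(-1)^j(e^{-\zeta_s})^{(j)}<0$ at the point $h_s(z_s)x_0$ for all large $s$. Now apply (3.3).

(iii) Take $L=0$, and define concave utilities by $U'(H(z))=e^{-z}$, where
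$$
H(z)=e^z+e^{3z}\qquad\text{or}\qquad H(z)=e^z+(1+z^2)e^{3z}.
$$
In both cases $H'>0$, and $H'/H$ tends to $1$ at $-\infty$ and to $3$ at $+\infty$. So the indices are $(1,1/3)$. Theorem 4.3(i) covers the first utility.

For the second, put $\varepsilon=e^{-2s}$. A Gaussian integral gives
$$
h(z):=e^{5s/2}h_s(z-3s)=e^z+\varepsilon(1+s+z^2)e^{3z}.
$$
For $0\le\beta\le\pi/2$ we have $|\cos3\beta|\le3\cos\beta$. Hence, for large $s$,
$$
\begin{aligned}
\operatorname{Re}h(1+i\beta)&=e\cos\beta+\varepsilon e^3\big[(2+s-\beta^2)\cos3\beta-2\beta\sin3\beta\big]\\
&\ge\cos\beta-2\varepsilon e^3\beta\sin3\beta>0 .
\end{aligned}
$$
The last step uses $\cos\beta\ge1/2$ for $\beta\le\pi/3$, and $\sin3\beta<0$ otherwise. Next, for $\alpha\ge1$,
$$
h(\alpha+i\pi/2)=\varepsilon\pi\alpha e^{3\alpha}+i\big[e^\alpha-\varepsilon(1+s+\alpha^2-\pi^2/4)e^{3\alpha}\big].
$$
So this ray lies in $\Omega_h$. The imaginary part is positive at $\alpha=1$ for large $s$, and it is negative for large $\alpha$. Thus $h(z_1)$ is real and positive at some $z_1\in\Omega_h$ with $\operatorname{Im}z_1=\pi/2$. At $z_1$ the left side of (5.6) would be real, while the right side is not. So $\lambda(t,\cdot)$ is not CM. ∎

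## 6. Numerical Example and Economic Insight

We return to the example of Liu, Schied and Shen (2026), in its upper semicontinuous version:
$$
U(x)=0\ \text{ on }[0,1),\qquad U(x)=1+\log x\ \text{ on }[1,\infty).
$$
Its indices are $(0,1)$. By Theorem 4.2(i), this discontinuous utility has a mixed risk averse value function at every sufficiently long horizon.

The convexity threshold can be computed. Without the normalization of Section 3, we have $H(z)=e^z\mathbf 1_{\{z>0\}}$. Put $\varsigma=\sqrt s$ and $d=(z+s)/\varsigma$, and let $\Phi$ be the standard normal distribution function. Then $h_s(z)=e^{z+s/2}\Phi(d)$. At $z=-\log y$ we have $y^2F_s''(y)=h_s'(z)+h_s''(z)$, which has the sign of
$$
B(d)=2\varsigma^2\Phi(d)+(3\varsigma-d)\Phi'(d).
$$
Now $B(-\infty)=0$ and $B'(d)=\big((d-\varsigma)(d-2\varsigma)-1\big)\Phi'(d)$. So $\lambda(t,\cdot)$ is convex exactly when
$$
B(d_+)\ge0,\qquad d_+=\tfrac12\big(3\varsigma+\sqrt{\varsigma^2+4}\big).
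$$
As a function of $\varsigma$, the number $B(d_+)$ starts at $-\Phi'(1)$ and has derivative $4\varsigma\Phi(d_+)+3\Phi'(d_+)>0$. Its unique root is numerically $\varsigma\approx0.2371$, which gives
$$
\tau_{\rm cx}\approx0.0562/\|\boldsymbol\theta\|^2 .
$$
Their parameters give $\|\boldsymbol\theta\|=0.12$ and $T=10$. The change of shape that they observe therefore occurs at $t\approx6.10$.

A long horizon can also destroy mixed risk aversion. The utility $U(x)=\log x-x^{-3}/3$ has the CM marginal utility $x^{-1}+x^{-4}$, but its indices are $(4,1)$. By Theorem 4.2(ii), its multiplier is not CM at any long horizon.

Lemma 5.3 explains the difference. If $R_0\le R_\infty$, then near each wealth level the long-horizon investor resembles a single power investor. If $R_0>R_\infty$, a transition zone persists in which she resembles the aggregate of two, and Theorem 4.3 decides the signs. For $I(y)=y^{-1/R_0}+y^{-1/R_\infty}$, this zone lies at wealth of order
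$$
\exp\Big\{-\Big(r+\frac{\|\boldsymbol\theta\|^2}{2R_0R_\infty}\Big)\tau\Big\}.
$$
For $r\ge0$ it moves toward the floor, which is why turnpike theorems at fixed wealth do not detect it.

The horizons $\tau_{\rm cm}$ and $\tau_*$ come from compactness arguments, and we do not estimate them. No bound in terms of the market and the indices alone is possible. Indeed, $H(z)=e^z+N\mathbf 1_{\{z>0\}}$ corresponds to indices $(1,1)$ for every $N>0$, while
$$
h_s'(2s)+h_s''(2s)=2e^{5s/2}-N\gamma_s(2s).
$$
At any given horizon this is negative for large $N$, so even convexity fails.

## Appendix: Auxiliary Proofs

*Proof of Lemma 3.1.* The function $m$ is positive, nonincreasing and right-continuous, with $m(\infty)=0$. In case (B) we have $m(0+)=\infty$, so $H>0$ everywhere. In case (F), the normalization gives $H(z)>0$ exactly for $z>-1$.

On compact subsets of $(0,\infty)$, $m$ is bounded above and away from zero. So, with a larger constant, the bands hold on $[H(0),\infty)$ and, in case (B), on $(0,H(0)]$. In both cases we also have $m(x/2)\le Cm(x)$ for all $x>0$.

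Where $H(z)>0$, the definition of $I$ gives $m(H(z))\le e^{-z}<m(H(z)/2)$. Hence $z+\log m(H(z))$ is bounded. Inserting $x=H(w)$ and $x'=H(w')$ in (2.1) proves (3.1) for $f=\log H$. This applies on both half-lines in case (B), and on $[0,\infty)$ in case (F). In case (F), set $f(w)=\log H(0)+b_+w$ for $w<0$. ∎

*Proof of Lemma 3.2.* By Lemma 3.1, $H(w)\le C(e^{b_-w}+e^{a_+w})$. Together with $|\gamma_s(\alpha+i\beta)|=e^{\beta^2/(2s)}\gamma_s(\alpha)$, this shows that $h_s$ is entire and gives (3.2). On the real line, $h_s'(z)=\int\gamma_s(z-w)\,dH(w)>0$, and the limits of $h_s$ are $0$ and $\infty$.

Under the measure with density $e^{r\tau}Z_{t,T}$, the variable $-\log Z_{t,T}$ is normal with mean $r\tau-s/2$ and variance $s$. This gives (3.3).

We include the standard proof of $\partial_xu=\lambda$, because our assumptions differ slightly from those of Liu, Schied and Shen (2026). For $y>0$, the function $U(x)-xy$ is upper semicontinuous and tends to $-\infty$. So it attains its supremum $V(y)$. Since $U\le U^{**}\le V(y)+xy$, each maximizer also maximizes $U^{**}(x)-xy$, and $U=U^{**}$ at that point. For all but countably many $y$, the maximizer of $U^{**}(x)-xy$ is unique and equals $I(y)$.

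It follows that the convex function $V$ has derivative $-I$ almost everywhere. So $|V|$ is bounded by a polynomial in $y$ and $1/y$, and $V(yZ_{t,T})$ is integrable.

Let $y=\lambda(t,x)$. Every payoff $X$ that is feasible for wealth $x'$ satisfies
$$
\mathbb E[U(X)]\le\mathbb E[V(yZ_{t,T})]+yx' .
$$
Since $Z_{t,T}$ has a density, equality holds for $x'=x$ and $X=I(yZ_{t,T})$. Hence
$$
u(t,x')\le u(t,x)+\lambda(t,x)(x'-x).
$$
Exchanging $x$ and $x'$ and using the continuity of $\lambda$ gives $\partial_xu=\lambda$. ∎

*Proof of Lemma 5.1.* The factor $e^w$ decays exponentially along $\mathcal C$. So $k_F$ is continuous, and $|k_F(\rho)|\le C'(\rho^{\alpha-1}+\rho^{\beta-1})$. It is real by symmetry. By Cauchy's theorem, for every $\varepsilon>0$,
$$
k_F(\rho)=\frac1{2\pi i}\int_{\varepsilon\mathcal C}e^{\rho w}F(w)\,dw .
$$
Take $\varepsilon<x$. Fubini's theorem gives
$$
\int_0^\infty e^{-x\rho}k_F(\rho)\,d\rho=\frac1{2\pi i}\int_{\varepsilon\mathcal C}\frac{F(w)}{x-w}\,dw .
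$$
Since $F$ vanishes at infinity, we may close the contour on the right. The residue theorem then gives $F(x)$. ∎
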